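# Many Discs, One Controller: Robust Stabilisability with Uncertainty Induced by Compact SRG Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one controller can stabilise a linear plant against all causal, nonlinear, time-varying uncertainty blocks whose scaled relative graphs (SRGs) lie in given compact regions, symmetric about the real axis. The plant is finite-dimensional and continuous-time, with a strictly proper measurement and no feedthrough around the uncertainty. Every well-posed causal controller is allowed, and stability means finite $L_2$ gain. We prove that some neighbourhood of the regions can be tolerated if and only if every product of hyperbolically convex subregions lies in a product of discs for which a scaled $\mathcal H_\infty$ problem is solvable. For sectors and convex regions with nonempty interior, no neighbourhood is needed. When the condition holds, it suffices to cycle through finitely many $\mathcal H_\infty$ controllers. For one block at the input of an unstable, stabilisable and detectable plant, the limit of feedback is a single angle. Let $\gamma_*$ be the optimal norm of the complementary sensitivity. Every compact region in the open double cone of half-angle $\arcsin(1/\gamma_*)$ can be tolerated, whatever its range of gains, and no region with an interior point outside this cone can. An example shows that linear controllers, even time-varying ones, can fall strictly short of this limit.

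## I. INTRODUCTION

A sharper description of uncertainty is useful to a designer if it admits a controller that a coarser description excludes. For a norm bound, $\mathcal H_\infty$ theory decides whether a controller exists. This paper develops the corresponding test for bounds that combine gain and angle.

The scaled relative graph (SRG) [2], [3] records both quantities in one planar set, so each region of the plane induces an uncertainty set. Zhang, Zhao, Braun and Chen [1] studied such sets systematically. They showed that mirror symmetry of the region makes SRG separation exact for matrix nonsingularity. They also obtained sufficient conditions for frequencywise linear time-invariant (LTI) uncertainty, and probed robustness against cones and sectors with families of discs. Related work covers noncircular containment [4], exact conditions for certain cyclic LTI interconnections [5], and unbounded nonlinear systems [6]. These results concern a given loop. SRG loop shaping [7], [8] provides sufficient conditions for design, but cannot show that a region is beyond the reach of every controller.

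The synthesis literature offers two contrasting answers. For norm-bounded dynamic uncertainty, and for related integral quadratic constraints, nonlinear control has no advantage over linear control [9], [10]. For parametric uncertainty, LTI control is limited [11], while periodic and switching controllers do much better [12]–[14]. Multiple-model adaptive controllers also achieve finite gain, and hence some tolerance of unmodelled dynamics [15], [16]. A cone or sector has features of both problems. We know of no exact stabilisability condition for the nonlinear uncertainties that these regions induce.

Our contributions concern the plants (1) below and compact symmetric regions.

1. We give a necessary and sufficient condition for stabilisability over all well-posed causal controllers, for any number of blocks (Theorem 2). It is exact for regular regions, which include discs and sectors with interior. For arbitrary regions, it characterises stabilisability of a neighbourhood.
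2. For one block at the input of an unstable plant, we evaluate the condition in closed form (Theorem 1).
3. We exhibit a plant and a region that can be stabilised, but not by any linear time-varying controller (Proposition 2).

Our SRGs are those of operators on $L_2$. The uncertainty sets therefore differ from the frequencywise LTI sets of [1], and we make no claim about the conjecture stated there.

Several ingredients have precedents. Cycling through a finite bank of controllers goes back at least to [13]. What is new here is a differentiation argument (Lemma 3) that makes it work without assuming that any member of the bank stabilises the true system. The converse joins many finite signals, as in [17], [18]. It selects them by Blackwell's approachability strategy [19], and fits a causal operator to them by ideas from the theory of continuous nests [20]–[22].

*Outline.* Sec. II formulates the problem and Sec. III states the conditions. Secs. IV and V establish sufficiency and necessity. Sec. VI compares linear and nonlinear control. The longer proofs are in the Appendix.

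### A. Notation

Signals are real and vector-valued. The spaces $L_2$ and $L_{2e}$ are over $[0,\infty)$ unless indicated. We write $P_t$ for truncation at $t$, $\|f\|_t=\|P_tf\|$, and $\|f\|_I$ for the norm over an interval $I$. An operator $F$ is causal if $P_tF=P_tFP_t$ for all $t$.

A *region* is a nonempty compact subset of $\mathbb C$ that is symmetric about the real axis. Its closed $\varepsilon$-neighbourhood is $\mathbf X^\varepsilon$. All discs $\mathbf D_r(c)=\{\zeta:|\zeta-c|\le r\}$ have real centres. We put $\mathbf C_\alpha=\{\zeta:|\angle\zeta|\le\alpha\}\cup\{0\}$. Notions for regions apply to products factor by factor, and a tuple in $\mathbb R^m$ multiplies an $m$-block signal block by block.

## II. PROBLEM FORMULATION

### A. Region-Induced Uncertainties

For signals $z\ne0$ and $w$, write $w=\alpha z+g$ with $g\perp z$. The *SRG points* of $(z,w)$ are $\alpha\pm\mathbf i\|g\|/\|z\|$. They lie in $\mathbf D_r(c)$ exactly when $\|w-cz\|\le r\|z\|$. They move by at most $\varepsilon$ when $w$ moves by $\varepsilon\|z\|$. The SRG of an operator $\Delta$ consists of the SRG points of all pairs $(z-z',\Delta(z)-\Delta(z'))$ with $z\ne z'$.

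For a product of regions $\mathbf X=\mathbf X_1\times\dots\times\mathbf X_m$, let

$$\mathcal U(\mathbf X)=\{\operatorname{diag}(\Delta_1,\dots,\Delta_m):\ \Delta_i:L_2\to L_2\text{ causal},\ \Delta_i(0)=0,\ \mathrm{SRG}(\Delta_i)\subseteq\mathbf X_i\}.$$

These operators are Lipschitz and extend to $L_{2e}$ by causality. The blocks are square, with arbitrary fixed sizes.

### B. Robust Stabilisation Problem

The plant is

$$\dot x=Ax+B_1w+B_2u+d_1,\qquad z=C_1x+Du,\qquad y=C_2x+d_2, \tag{1}$$

with disturbance $d=(d_1,d_2)$. The loop is closed by $w=\Delta(z)$ and $u=K(y)$.

A *controller* is any causal map $K:L_{2e}\to L_{2e}$ that makes the loop well posed. This means that for every causal Lipschitz $\Delta$, every $x(0)$ and every $d\in L_{2e}$, there is exactly one solution on each interval $[0,T]$. Proper finite-dimensional LTI systems qualify, because (1) allows no algebraic loop.

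**Definition 1 (Robust Stabilisation).** A controller *stabilises* $\mathcal U$ if there is a $\Gamma$ such that

$$\|(x,u)\|_T\le\Gamma\,(|x(0)|+\|d\|_T) \tag{2}$$

for all $\Delta\in\mathcal U$, $x(0)$, $d$ and $T$. It *weakly stabilises* $\mathcal U$ if, for each linear $\Delta\in\mathcal U$, there is a $\Gamma_\Delta$ such that $\|(x,u)\|_T\le\Gamma_\Delta(1+\|d\|_T)$ for all $d$ and $T$ when $x(0)=0$.

We ask: *for which $\mathbf X$ does some controller stabilise $\mathcal U(\mathbf X)$?*

### C. Disc Synthesis Problem

For $c\in\mathbb R^m$, substituting $w=cz+w'$ in (1) gives the *$c$-shifted plant*.

**Definition 2 (Feasible Polydisc).** A polydisc $\prod_i\mathbf D_{r_i}(c_i)$ with positive radii is *feasible* if there are positive weights $\lambda\in\mathbb R^m$ and a finite-dimensional LTI controller that internally stabilises the $c$-shifted plant with

$$\|\lambda r\,T_{zw'}\lambda^{-1}\|_\infty<1. \tag{3}$$

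Here $T_{zw'}$ is the closed-loop transfer matrix from $w'$ to $z$.

For $m=1$ the weight cancels, and (3) is a standard $\mathcal H_\infty$ problem.

## III. ROBUST STABILISABILITY

### A. Preliminaries on Hyperbolic Convexity

Define the lift $\hat\zeta=(\operatorname{Re}\zeta,|\zeta|^2)$. The SRG points of $(z,w)$ lift to $(\langle z,w\rangle,\|w\|^2)/\|z\|^2$, so the lifted SRG is a planar version of the Davis–Wielandt shell used in [1]. A region $\mathbf H$ is *hyperbolically convex*, or *h-convex*, if $\hat{\mathbf H}$ is convex; see [23]. A disc is described in lifted coordinates $(a,\nu)$ by the lower half-plane $\nu\le2ca+r^2-c^2$. Hence nonempty intersections of discs are h-convex.

The next lemma is a set version of a known fact about operator angles [24], [5, Prop. 1].

**Lemma 1.** *If $0<\alpha<\pi/2$, every h-convex region $\mathbf H\subseteq\mathbf C_\alpha$ lies in $\mathbf D_{c\sin\alpha}(c)$ for some $c\ge0$.*

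*Proof.* The cone is described by $a\ge\sqrt\nu\cos\alpha$. Small positive multiples of a nonzero lifted point violate this inequality. So if $0\in\mathbf H$, then $\mathbf H=\{0\}$ and we take $c=0$.

Otherwise consider $(\rho+\nu/\rho)\cos\alpha-2a$ for $(a,\nu)\in\hat{\mathbf H}$ and $\min_{\mathbf H}|\zeta|\le\rho\le\max_{\mathbf H}|\zeta|$. It is convex in $\rho$, affine in $(a,\nu)$, and nonpositive at $\rho=\sqrt\nu$. By the minimax theorem, a single $\rho$ makes it nonpositive on $\hat{\mathbf H}$. Take $c=\rho/\cos\alpha$. ∎

### B. Stabilisability Conditions: Conic and Sectorial Regions

We begin with two consequences of the general result, Theorem 2 below. First let $m=1$, $z=u$ and $B_2=0$, so that $\Delta$ acts at the input of $G(s)=C_2(s-A)^{-1}B_1$. Put

$$\gamma_*=\inf_K\|(\mathrm{Id}-KG)^{-1}KG\|_\infty,$$

where $K$ ranges over the finite-dimensional LTI controllers that internally stabilise $G$.

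**Theorem 1 (Angle Limit of Feedback).** *In this setting, suppose that $(A,B_1)$ is stabilisable, $(C_2,A)$ is detectable, and $A$ is not Hurwitz. Let $\varphi_*=\arcsin(1/\gamma_*)$ and*

$$\mathbf W=\{\zeta:|\operatorname{Im}\zeta|<|\zeta|\sin\varphi_*\}.$$

1. *For every region $\mathbf X\subset\mathbf W$, some controller stabilises $\mathcal U(\mathbf X)$.*
2. *If a region $\mathbf X$ has an interior point outside $\mathbf W$, no controller even weakly stabilises $\mathcal U(\mathbf X)$.*

*Proof.* No controller stabilises the $0$-shifted plant, so $\gamma_*\ge1$ by the small-gain theorem. Rescaling $K$ shows that $\mathbf D_r(c)$ is feasible exactly when $0<r<|c|/\gamma_*$. The union of these discs is $\mathbf W$.

An h-convex region in $\mathbf W$ has a connected lift, so it lies in $\mathbf C_\alpha$ or $-\mathbf C_\alpha$ for some $\alpha<\varphi_*$. By Lemma 1 it lies in a feasible disc. Theorem 2 now gives 1). For 2), apply Theorem 2 to $\{\zeta,\bar\zeta\}$, where $\zeta$ is the given interior point. ∎

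Neither the sign of the actuator nor the ratio of its largest to its smallest gain affects stabilisability. Only the angle does.

**Corollary 1 (Sectorial Uncertainty).** *Consider any plant (1) with $m=1$. Let $\mathbf S=\mathbf D_\gamma(0)\cap\mathbf C_\alpha$, with $\gamma>0$ and $0<\alpha<\pi/2$. Then $\mathcal U(\mathbf S)$ can be stabilised if and only if each nonempty set $\mathbf D_\gamma(0)\cap\mathbf D_{c\sin\alpha}(c)$, $c\ge0$, lies in a feasible disc.*

*Proof.* These sets are h-convex subregions of $\mathbf S$, and by Lemma 1 every h-convex subregion lies in one of them. Apply Theorem 2. ∎

### C. Stabilisability Conditions: General Regions

**Definition 3 (Regularity).** A region is *regular* if each of its h-convex subregions is a Hausdorff limit of h-convex regions contained in its interior.

Convex regions and sectors with nonempty interior are regular. Indeed, for a suitable real interior point $a$ and $0<t<1$, the map $\zeta\mapsto(1-t)\zeta+ta$ sends the region into its interior and acts affinely on lifts. An h-convex region with nonempty interior is also regular, by contraction in the lifted plane.

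**Theorem 2 (General Uncertainty).** *For any plant (1) and any product of regions $\mathbf X$, the following are equivalent:*

1. *Every product of h-convex regions $\mathbf H\subseteq\mathbf X$ lies in a feasible polydisc.*
2. *For some $\varepsilon>0$, some controller stabilises $\mathcal U(\mathbf X^\varepsilon)$.*
3. *For some $\varepsilon>0$, some controller weakly stabilises $\mathcal U(\mathbf X^\varepsilon)$.*

*If every $\mathbf X_i$ is regular, these are also equivalent to:*

4. *Some controller stabilises $\mathcal U(\mathbf X)$.*

The proof is completed in Sec. V. In 1), the polydisc, the weights and the LTI controller may all depend on $\mathbf H$.

*Remark 1.* If every $\mathbf X_i$ is h-convex with nonempty interior, 1) asks for a single polydisc. LTI control is then as good as any, in agreement with the results for discs in [9], [10].

*Remark 2.* For $m=1$, let $r_*(c)$ be the supremum of the feasible radii at $c$, or zero if there are none. Condition 1) depends on the plant only through this function of one real variable. It is a design counterpart of the robustness profile in [1].

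*Remark 3.* For complex signals and a fixed $\theta$, the theorem covers the $\theta$-SRG and $\theta$-symmetric regions of [1]. Identify $\mathbb C^n$ with $\mathbb R^{2n}$, replace $\Delta_i$ by $e^{-\mathbf i\theta}\Delta_i$, and absorb the rotation in $B_1$. Linear then means real-linear.

## IV. A STABILISING CONTROLLER

Assume condition 1) of Theorem 2.

**Lemma 2.** *There are $\varepsilon>0$ and feasible polydiscs $\mathbf D^1,\dots,\mathbf D^N$ such that every h-convex product $\mathbf H\subseteq\mathbf X^\varepsilon$ lies in one of them.*

*Proof.* The h-convex products within a compact product form a compact family in the Hausdorff metric. Since (3) is strict, each one within $\mathbf X$ lies in the interior of a feasible polydisc. This is an open condition, so finitely many polydiscs suffice for $\mathbf X$. If they failed for $\mathbf X^{1/n}$ for every $n$, a subsequence of counterexamples would converge to an h-convex product in $\mathbf X$ that lies in none of their interiors. ∎

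Let $c^j,r^j,\lambda^j,K_j$ be the data of $\mathbf D^j$. Define the *excess*

$$E_j(z,w)=\|\lambda^j(w-c^jz)\|-\|\lambda^jr^jz\|.$$

It is Lipschitz in $(z,w)$ and convex in $w$.

The SRG of a linear block is h-convex, so a linear $\Delta$ is covered by one $\mathbf D^j$. For nonlinear $\Delta$ this argument is unavailable. Causality supplies a substitute: if the polydiscs are tried in succession, then one of them fits during its own turn, up to the size of the earlier signal.

**Lemma 3.** *There is a constant $\kappa$ with the following property. Let $\Delta\in\mathcal U(\mathbf X^\varepsilon)$, $z\in L_{2e}$ and $w=\Delta(z)$. For any times $0=a_0\le a_1\le\dots\le a_N$ and any ordering $j_1,\dots,j_N$ of $1,\dots,N$, there is a $k$ such that*

$$E_{j_k}(P_{a_k}z,P_{a_k}w)\le\kappa\|z\|_{a_{k-1}}. \tag{4}$$

*Proof.* See Appendix A.

The controller monitors only $\mu(t)=\|(u,y)\|_t$. Fix $R>1$.

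- Apply $u=0$ until the first positive integer time $t_0$ at which $\mu(t_0)>0$.
- At time $t_{k-1}$, $k\ge1$, start $K_j$ from rest, where $j\equiv k\pmod N$. Keep it until the first time $t_k$ at which $\mu(t_k)=R\,\mu(t_{k-1})$, or for ever if there is no such time.

**Proposition 1.** *For all sufficiently large $R$, this rule defines a controller that stabilises $\mathcal U(\mathbf X^\varepsilon)$.*

*Proof.* See Appendix B.

## V. A DESTABILISING UNCERTAINTY

Fix a controller $K$ and a product $\mathbf H$ of h-convex regions. A *history* is a solution of (1) and $u=K(y)$ on some interval $[0,t]$, with $x(0)=0$. No relation between $w$ and $z$ is imposed. We first construct a bad history and then find an uncertainty that produces it.

**Definition 4 (Epoch).** An interval $I$ of a history is a *$(\tau,s)$-epoch for $\mathbf H$* if

$$s\le\|(x,u,w)\|_I\le2s,\qquad\|d\|_I\le\tau s, \tag{5}$$

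and, for each block $i$, there are $\alpha+\mathbf i\beta\in\mathbf H_i$ with $\beta\ge0$ and $g\in L_2(I)$ such that

$$g\perp z_i,\qquad\|g\|_I\le\beta\|z_i\|_I,\qquad\|w_i-\alpha z_i-g\|_I\le\tau s. \tag{6}$$

**Lemma 4.** *Suppose that $\mathbf H$ lies in no feasible polydisc. For every $\tau>0$ there is an $s>0$ such that every history can be continued by a $(\tau,s)$-epoch for $\mathbf H$.*

*Proof.* See Appendix C.

An *$\varepsilon$-model* of $\mathbf H$ on an interval $W$ is a causal, linear, block-diagonal operator on $L_2(W)$ whose $i$th block is within $\varepsilon$ in norm of a linear operator with SRG in $\mathbf H_i$. The latter operator need not be causal.

Lifted SRG points of an orthogonal direct sum are averages of those of the summands. By h-convexity, $\varepsilon$-models on consecutive intervals therefore combine into an $\varepsilon$-model. An $\varepsilon$-model on $[0,\infty)$ belongs to $\mathcal U(\mathbf H^\varepsilon)$.

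**Lemma 5.** *For every $\varepsilon>0$, every interval carries an $\varepsilon$-model of $\mathbf H$. Moreover, there is a $\kappa$, depending only on the plant and a bound on $\mathbf H$, with the following property.*

*Let $0<\tau\le1/\kappa$, and let $n$ be large enough in terms of $\tau$, $\varepsilon$ and $\mathbf H$. Suppose that $W$ consists of $n$ consecutive $(\tau,s)$-epochs for $\mathbf H$. Then the history can be modified on $W$, leaving $u$, $y$ and the states at the ends of $W$ unchanged, so that $w=\Delta z$ on $W$ for an $\varepsilon$-model $\Delta$, and*

$$\|d\|_W\le\kappa\tau s\sqrt n,\qquad\|(x,u)\|_W\ge s\sqrt n/\kappa. \tag{7}$$

*Proof.* See Appendix D.

*Proof of Theorem 2.* Proposition 1 gives 1) ⇒ 2), and 2) clearly implies 3) and 4). Suppose that 1) fails for $\mathbf H$, and let $K$ be any controller.

*Failure of 3).* Fix $\varepsilon>0$ and a sequence $\tau_l\to0$ in $(0,1/\kappa]$. Use Lemma 4 to build successive intervals $W_l$, each consisting of $n_l$ epochs with parameters $(\tau_l,s_l)$. Modify each by Lemma 5.

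Between these intervals insert unit intervals, so that the construction covers $[0,\infty)$. On each unit interval, first continue the history with $w=0$ and $d=0$. Then choose any $\varepsilon$-model $\Delta$ there, and replace $(w,d_1)$ by $(\Delta z,-B_1\Delta z)$.

Choose $n_l$ so large that $\tau_ls_l\sqrt{n_l}$ exceeds one plus the norm of $d$ before $W_l$. The models combine into a single linear $\Delta\in\mathcal U(\mathbf X^\varepsilon)$. By (7), the ratio $\|(x,u)\|_T/(1+\|d\|_T)$ tends to infinity along the right ends of the $W_l$.

*Failure of 4) for regular regions.* Given $\tau>0$, choose an h-convex product $\mathbf H'$ in the interior of $\mathbf X$ within Hausdorff distance $\tau$ of $\mathbf H$. Choose $\varepsilon$ with $(\mathbf H')^\varepsilon\subseteq\mathbf X$. A $(\tau,s)$-epoch for $\mathbf H$ is an $(O(\tau),s)$-epoch for $\mathbf H'$: move $\alpha+\mathbf i\beta$ into $\mathbf H'_i$ and shrink $g$ if necessary. Lemmas 4 and 5 give a member of $\mathcal U(\mathbf X)$ and a nonzero solution with $x(0)=0$ and $\|d\|_T\le O(\tau)\|(x,u)\|_T$. For small $\tau$ this contradicts (2). ∎

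## VI. REMARKS ON LINEAR CONTROLLERS

**Example 1.** Let the uncertainty act at the input of a minimal realisation of

$$G(s)=\frac{s-3}{(s-1)(s+1)}.$$

For a stabilising LTI controller, $T=KG/(1-KG)$ satisfies $T(1)=-1$ and $T(3)=0$. By the maximum principle, a bounded analytic function on the right half-plane with these values has norm at least $2$. Equality holds only for

$$T_*(s)=2\,\frac{s-3}{s+3}.$$

The bound is approached by proper controllers [11], so $\gamma_*=2$ and $\varphi_*=\pi/6$.

For $0<a<b$, consider $\mathbf A=\{\zeta\in\mathbf C_\alpha:a\le|\zeta|\le b\}$. By Theorem 1, $\mathcal U(\mathbf A)$ can be stabilised if and only if $\alpha<\pi/6$, regardless of $b/a$. No LTI controller can handle even the constant gains in $[a,b]$ when $b/a>9$ [11]. Periodic control can enlarge gain margins [12], but it does not reach the angle limit.

**Proposition 2.** *In Example 1, let $a\le1/2$ and $b\ge9/4$. For all $\alpha<\pi/6$ sufficiently close to $\pi/6$, no linear controller, time-varying or not, stabilises $\mathcal U(\mathbf A)$.*

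*Proof.* See Appendix E.

## VII. CONCLUSIONS

For the plants (1), stabilisability against a compact symmetric SRG region is decided by its hyperbolically convex subregions, each of which need only fit in its own feasible disc. The test is exact for regular regions, and exact for a neighbourhood otherwise. For input uncertainty on an unstable plant it reduces to one angle. The controller achieves finite gain, with a bound that is exponential in the size of the bank. We have not addressed the optimal gain or incremental stability.

## APPENDIX

The letter $\kappa$ denotes constants that may change from line to line. In Appendices A and B they depend only on the plant, $\mathbf X^\varepsilon$ and the bank of controllers, and not on $R$.

### A. Proof of Lemma 3

Suppose that (4) fails for every $k$. Put $h_k=(P_{a_k}-P_{a_{k-1}})z$. For each block $i$, choose a finite-dimensional subspace $V_i\subset L_2$, of dimension at least three, that contains the $i$th blocks of all the $h_k$. Let $V=\prod_iV_i$.

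By Rademacher's theorem for Hilbert-valued Lipschitz maps [25, Ch. 6], $\Delta|_V$ is differentiable almost everywhere. Any derivative $L=\operatorname{diag}(L_i)$ is a limit of difference quotients, so $\mathrm{SRG}(L_i)\subseteq\mathbf X_i^\varepsilon$. Two quadratic forms on a real space of dimension at least three map the unit sphere onto a convex set [26]. Hence $\mathrm{SRG}(L_i)$ is h-convex. By Lemma 2, each derivative $L$ has an index $j$ such that

$$E_j(h,Lh)\le0\quad\text{for all }h\in V. \tag{8}$$

By Fubini's theorem, there are arbitrarily small $b\in V$ such that $\Delta|_V$ is differentiable at $b+\sum_ls_lh_l$ for almost every $s\in[0,1]^N$. Define

$$F_k(s)=P_{a_k}\Delta\Big(b+\sum_ls_lh_l\Big).$$

By causality, $F_k$ depends only on $s_1,\dots,s_k$. Let $\ell$ be a common Lipschitz constant for $\mathcal U(\mathbf X^\varepsilon)$. For all $s_1,\dots,s_{k-1}\in[0,1]$,

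$$\big\|F_k|_{s_k=1}-F_k|_{s_k=0}-P_{a_k}w\big\|\le2\ell\,(\|z\|_{a_{k-1}}+\|b\|).$$

Also $\|h_k-P_{a_k}z\|=\|z\|_{a_{k-1}}$. Take $\kappa$ large in terms of $\ell$ and the Lipschitz constants of the $E_j$, and then take $b$ small. The failure of (4) gives

$$E_{j_k}\Big(h_k,\int_0^1\partial_kF_k\,ds_k\Big)>0\quad\text{for all }k\text{ and all }s_1,\dots,s_{k-1}.$$

By Jensen's inequality, whatever $s_1,\dots,s_{k-1}$ are, the inequality $E_{j_k}(h_k,\partial_kF_k)>0$ holds for a set of $s_k$ of positive measure. It does not involve later coordinates. Induction and Fubini's theorem show that all $N$ inequalities hold together on a set of positive measure in $[0,1]^N$.

Choose a point of this set at which the derivative $L$ exists. There $\partial_kF_k=P_{a_k}Lh_k$. Since $P_{a_k}h_k=h_k$,

$$E_{j_k}(h_k,Lh_k)\ge E_{j_k}(h_k,P_{a_k}Lh_k)>0\quad\text{for every }k.$$

Every index occurs among the $j_k$, so this contradicts (8). ∎

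### B. Proof of Proposition 1

**Well-posedness.** The rule is causal. Each $K_j$ starts from rest, so $\|u\|_t\le M_T\|y\|_t$ for $t\le T$, with $M_T$ independent of the switching times. Thus a given $y\in L_{2e}$ causes finitely many switches on $[0,T]$. In closed loop, each phase is a Lipschitz Volterra equation with a unique solution. The same bound and Gronwall's inequality exclude finite escape and accumulation of switches.

Fix $T>0$ and $\Delta\in\mathcal U(\mathbf X^\varepsilon)$, and put $\delta=|x(0)|+\|d\|_T$. All times below are at most $T$.

**A basic estimate.** For every $j$ and every signal $\tilde y$,

$$\|(x,u)\|_t\le\kappa\big(\delta+\|y-\tilde y\|_t+\|u-K_j\tilde y\|_t+E_j(P_tz,P_tw)^+\big), \tag{9}$$

where $^+$ denotes the positive part. To see this, regard the trajectory as one of the stable loop formed by $K_j$ and the $c^j$-shifted plant, with additional inputs $\tilde y-y$ and $u-K_j\tilde y$. Let $\delta'$ be the sum of the first three terms in the bracket, and let $\rho<1$ be the norm in (3). Then

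$$\|\lambda^jr^jz\|_t\le\rho\|\lambda^jw'\|_t+\kappa\delta'=\rho\|\lambda^jr^jz\|_t+\rho E_j(P_tz,P_tw)+\kappa\delta'.$$

This bounds $z$ and then $w'$. Internal stability gives (9).

**The monitor bounds the state.** We claim that

$$\|x\|_t+\|z\|_t\le\kappa(\delta+\mu(t)). \tag{10}$$

Let $b>\delta+\mu(t)$, and suppose that $\|x\|_t\ge M^Nb$ for some $M>1$. Choose $a_k\le t$ with $\|x\|_{a_k}=M^kb$ for $1\le k\le N$. Apply Lemma 3, and then (9) at time $a_k$ with $\tilde y=0$. For some $k$ we obtain

$$M^kb\le\kappa(b+\|z\|_{a_{k-1}})\le\kappa M^{k-1}b.$$

This is impossible for a fixed large $M$, which proves (10).

**The initial phase.** Let $t=\min(T,t_0)$, and let $n$ be the largest integer strictly below $t$. Then $\mu(n)=0$, so $\|x\|_n\le\kappa\delta$ by (10). While $u=0$,

$$\frac{d}{da}\|x\|_a^2=|x(a)|^2\le|x(0)|^2+2\|x\|_a\|\dot x\|_a\le\kappa(\delta^2+\|x\|_a^2).$$

Gronwall's inequality on $[n,t]$ gives $\mu(t)\le\kappa\delta$.

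**No full cycle occurs above the disturbance level.** Suppose that $\mu(t_l)\ge\delta$ and $t_{l+N}\le T$. Apply Lemma 3 with $a_k=t_{l+k}$ for $k\ge1$, where $j_k$ is the index in use just before $a_k$. For the resulting $k$, put $t'=t_{l+k-1}$ and $\tilde y=y-P_{t'}y$. Then $u-K_{j_k}\tilde y=P_{t'}u$ on $[0,a_k]$. By (9) and (10),

$$R\mu(t')=\mu(a_k)\le\kappa(\delta+\mu(t')+\|z\|_{t'})\le\kappa\mu(t').$$

This is impossible for large $R$.

If $T>t_0$, take the least $l\ge0$ with $R^l\mu(t_0)\ge\delta$. The last step shows that $T<t_{l+N}$, where times that are never reached count as infinite. In all cases $\mu(T)\le\kappa R^{N+1}\delta$, and (10) gives (2). ∎

### C. Proof of Lemma 4

For given $c,r,\lambda$ and $0<\epsilon\le1$, equip the $c$-shifted plant with the input and output

$$v=(\lambda w',\,d/\epsilon),\qquad e=(\lambda rz,\,\epsilon x,\,\epsilon u).$$

**Lemma 6.** *Suppose that the infimum of $\|T_{ev}\|_\infty$ over internally stabilising LTI controllers exceeds one, or that no such controller exists. Then every history of $K$ can be continued over a bounded interval $I$ on which $\|v\|_I\le1=\|e\|_I$.*

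*Proof.* We first find $0\le t_*\le h$ and a unit vector $v\in L_2[0,h]$ with the following property.

> (P) If the shifted plant starts at rest with input $v$, and $u=0$ on $[0,t_*]$, then $y=0$ on $[0,t_*]$ and $\|e\|_h\ge1$.

If the shifted plant is not stabilisable, use $d_1$ on $[0,1]$ to excite an uncontrollable mode that does not decay. Take $t_*=0$ and $h$ large.

If it is not detectable, take a free motion $\xi\notin L_2$ with $C_2\xi=0$. The input $d_1=P_1\xi$ produces $x(t)=\min(t,1)\xi(t)$. Normalise it, and take $t_*=h$ large.

Otherwise, the observer-based Youla parametrisation gives $T_{ev}=T_1+T_2QT_3$, where $T_3v$ is the innovation. Since $e$ contains $x$ and $u$, $T_2$ has full column rank on the extended imaginary axis. Since $v$ contains $d_1$ and $d_2$, $T_3$ has full row rank there. Under these rank conditions, the model-matching formula [27, Sec. 8.1] states that

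$$\inf_{Q\in\mathcal{RH}_\infty}\|T_1+T_2QT_3\|_\infty=\sup_v\ \operatorname{dist}\big(T_1v,\ T_2L_2[0,\infty)\big).$$

The supremum is over unit vectors $v\in L_2(\mathbb R)$ for which $T_3v$ vanishes at negative times.

Choose $v$ for which the distance $\rho$ exceeds one. In the loop with $Q=0$, the innovation vanishes at negative times, and hence so do $u$ and $y$. Every square-integrable trajectory with this past and this input $v$ has its output in $T_1v+T_2L_2[0,\infty)$. Its output therefore has norm at least $\rho$.

Let $\chi$ vanish before time $-2a$, rise linearly to one at $-a$, and equal one afterwards. Multiply the past trajectory by $\chi$ and add $\dot\chi x$ to $d_1$. This preserves the plant equations, the state at time zero, and the vanishing of $u$ and $y$. Also set $v=0$ after time $a$. As $a\to\infty$, the change in $v$ tends to zero, and the set of possible outputs is translated by a vector that tends to zero.

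After a time shift and normalisation, we have a compactly supported unit vector $v$ and a time $t_*$. Every trajectory from rest with $u=0$ before $t_*$ has $y=0$ before $t_*$. If it is square-integrable, it also has $\|e\|\ge\rho'$, for a fixed $\rho'>1$.

Let $h/2$ exceed $t_*$ and the support of $v$, and suppose that $\|e\|_h<1$ for some such $u$. Then $|x(t)|^2\le2/(\epsilon^2h)$ at some $t\in[h/2,h]$. Applying a stabilising state feedback from that time gives $\|e\|^2\le1+O(1/h)$, which is impossible for large $h$. This proves (P).

Now continue the given history in two ways, using the delayed inputs $+v$ and $-v$. Both continuations exist by well-posedness. For this, take $\Delta$ to be zero during the history and multiplication by $c$ afterwards, and put the rest of $B_1w$ into $d_1$.

By (P) and uniqueness, the two continuations have the same $u$ and $y$ for the first $t_*$ time units. Half their difference is thus a trajectory to which (P) applies. By the triangle inequality, one of the continuations has $\|e\|\ge1$ over the $h$ time units. Stop it when this norm first reaches one. ∎

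We call the interval in Lemma 6 a *stage*. An epoch will consist of many stages.

**Reduction to finitely many discs.** Consider a block $i$ and the inequalities

$$\|w-cz\|^2-r^2\|z\|^2\le\eta, \tag{11}$$

for discs $\mathbf D_r(c)$ that contain $\mathbf H_i$ in their interiors.

Suppose that all of them hold with $\eta=0$. If $z=0$, then $w=0$. Otherwise the lifted SRG point of $(z,w)$ lies in every lower half-plane that contains the compact convex set $\hat{\mathbf H}_i$. So it lies on or vertically below a point of that set. In both cases (6) holds with zero error.

These statements involve only a plane containing $z$ and $w$, so we may take $z,w\in\mathbb R^2$. There, zero error means $w=\alpha z+\beta'z^\perp$ with $|\beta'|\le\beta$, where $z^\perp$ is $z$ rotated by a right angle. Pairs close to such pairs have small error. By compactness, on any bounded set of pairs, finitely many inequalities (11) with some $\eta>0$ imply an error of at most $\tau$.

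Apply this in every block to the pairs $(z_i,w_i)/s$, which are bounded under (5). Let $q(I)$ be the vector with entries

$$q_{ij}(I)=\|w_i-c_{ij}z_i\|_I^2-r_{ij}^2\|z_i\|_I^2,$$

one for each chosen disc. It suffices to achieve (5) together with $q_{ij}\le\eta s^2$ for all $i,j$. Put $\sigma(I)=\|(x,u,w)\|_I^2$, and fix $b$ such that $|q(I)|\le b\,\sigma(I)$ always holds.

**One weighted inequality.** For any vector $p$ with positive entries, completing squares gives

$$p\cdot q(I)=\|\lambda(w-cz)\|_I^2-\|\lambda rz\|_I^2,\qquad\lambda_i^2=\sum_jp_{ij},$$

where the polydisc with data $c,r$ contains $\mathbf H$ in its interior. Multiplying its radii by a common factor slightly below one leaves it infeasible. Hence Lemma 6 applies for every $\epsilon$. It provides a stage with

$$p\cdot q(I)\le\epsilon^2\sigma(I),\qquad\|d\|_I\le\epsilon,\qquad\underline\sigma\le\sigma(I)\le\overline\sigma. \tag{12}$$

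All three bounds follow from $\|v\|_I\le1=\|e\|_I$. Here $\underline\sigma>0$ depends on $p$ but not on $\epsilon$, while $\overline\sigma$ depends on both. Neither depends on the history.

**All inequalities at once.** Make the following choices in order.

1. Choose $\vartheta\in(0,1)$ with $2b\sqrt{5\vartheta}\le\eta$.
2. Choose finitely many positive vectors $p$ so that every nonnegative unit vector is within $\vartheta$ of one of them. Take a common $\underline\sigma$ for them.
3. Choose $\epsilon$ with $\epsilon^2\le\min(1,\vartheta b,\tau^2\underline\sigma/2)$, and take a common $\overline\sigma$.
4. Put $s^2=\overline\sigma/\vartheta$.

Let $q_k$ and $\sigma_k$ be the totals over the first $k$ stages. Following [19], run the next stage $I$ with $p$ within $\vartheta$ of $q_k^+/|q_k^+|$. If $q_k^+=0$, use any of the chosen $p$. By (12),

$$|q_{k+1}^+|^2\le|q_k^++q(I)|^2\le|q_k^+|^2+4\vartheta b\,|q_k^+|\,\sigma(I)+b^2\sigma(I)^2.$$

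Summing, and using $|q_k^+|\le b\sigma_k$, gives

$$|q_k^+|^2\le4\vartheta b^2\sigma_k^2+b^2\overline\sigma\sigma_k.$$

Stop at the first $k$ with $\sigma_k\ge s^2$. Then $\sigma_k\le2s^2$ and $|q_k^+|\le b\sqrt{5\vartheta}\,\sigma_k\le\eta s^2$. There are at most $2s^2/\underline\sigma$ stages, so their total disturbance energy is at most $\tau^2s^2$. Their union is the required epoch. ∎

### D. Proof of Lemma 5

Call $J$ a *complex structure* if $J^*=-J=J^{-1}$. The SRG of $\alpha\,\mathrm{Id}+\beta J$ is then $\{\alpha\pm\mathbf i\beta\}$. We need complex structures that are nearly causal, including on scalar signals.

The next lemma adapts the absorption argument for approximate equivalence of continuous nests [20], [21]. We prove it because we need real scalars and an interpolation condition. We use Arveson's formula [22]: the distance from a bounded linear operator $J$ to the causal ones is $\sup_t\|P_tJ(\mathrm{Id}-P_t)\|$. Its real version follows by complexifying and taking real parts.

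**Lemma 7.** *For every $\eta>0$ and every signal dimension, there is an $M$ with the following property. Let an interval $W$ be divided into finitely many intervals $I_k$. Suppose that $e,f\in L_2(W)$ are orthogonal and of equal norm on each $I_k$. Then there is a complex structure $J$, within $\eta$ of a causal operator, such that*

$$\|Je-f\|\le M\max_k\|e\|_{I_k}.$$

*Proof.* It suffices to obtain distance $O(\eta)$ with an absolute constant. A change of the time variable acts unitarily and preserves causality, so we work on $H=L_2[0,1]$. Let $\mathcal K=H\otimes\ell_2$, and let $(\delta_a)$ be the standard basis of $\ell_2$. Write $Q_I$ for restriction to the time interval $I$ in $\mathcal K$, and $Q_t=Q_{[0,t]}$. Let $\xi\in H$ be a constant function of norm one.

*Step 1: a partition of the identity.* Let $\Pi_0=0$, and let $\Pi_1$ project onto the span of $\xi\otimes\delta_1$ and $\xi\otimes\delta_2$. Choose finite-rank orthogonal projections $\Pi_j$ increasing to the identity, with

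$$\sup_t\|(\mathrm{Id}-\Pi_{j+1})Q_t\Pi_j\|\le2^{-j}\eta.$$

This is possible because $t\mapsto Q_t\Pi_j$ is norm-continuous on $[0,1]$. Put $\Omega_j=\Pi_j-\Pi_{j-1}$.

Choose unit vectors $\chi_1=\delta_1,\chi_2,\dots$ that traverse the quarter circles from $\delta_1$ to $\delta_2$, from $\delta_2$ to $\delta_3$, and so on. Each quarter circle is traversed in finitely many steps of length at most $\eta$. The operators

$$F_a=\sum_j\langle\chi_j,\delta_a\rangle\,\Omega_j$$

are self-adjoint and of finite rank, and $\sum_aF_a^2=\mathrm{Id}$. The column of commutators $(Q_tF_a-F_aQ_t)_a$ equals

$$\sum_{i,j}(\chi_j-\chi_i)\otimes\Omega_iQ_t\Omega_j.$$

The terms with $i=j$ vanish. Each of the diagonals $i=j\pm1$ has norm at most $\eta$. For fixed $j$, the terms with $i\ge j+2$ have total norm at most $2^{1-j}\eta$, and the same holds with $i$ and $j$ exchanged. So the column has norm at most $6\eta$.

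*Step 2: an isometry that nearly respects time.* Choose $\rho>0$ such that $\|Q_IF_1\|\le\eta/2$ for all intervals of length at most $\rho^2$. Put $M=2/\rho$.

If $\max_k\|e\|_{I_k}\ge\rho\|e\|$, every complex structure satisfies the interpolation bound. In that case, omit the requirements involving $e$, $f$ and the $I_k$ below. Otherwise normalise $\|e\|=1$, merge any $I_k$ on which $e$ vanishes with a neighbour, and choose the time variable so that $I_k$ has length $\|e\|_{I_k}^2<\rho^2$.

For each $a$, take a finite partition of $[0,1]$ into intervals $I$ with $\|Q_IF_a\|\le2^{-a}\eta$. For $a=1$, use the $I_k$. Define $V_a:\mathcal K\to H$ successively. It maps each finite-dimensional space $Q_I\operatorname{ran}F_a$ isometrically into $L_2(I)$, orthogonally to the ranges of $V_1,\dots,V_{a-1}$. It vanishes on the orthogonal complement of these spaces. For $a=1$, require that $Q_{I_k}(\xi\otimes\delta_1)$ and $Q_{I_k}(\xi\otimes\delta_2)$ map to the restrictions of $e$ and $f$ to $I_k$. This is possible because the inner products agree.

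Then $V=\sum_aV_aF_a$ is an isometry, with $V(\xi\otimes\delta_1)=e$ and $V(\xi\otimes\delta_2)=f$. Moreover,

$$P_tV-VQ_t=\sum_a(P_tV_a-V_aQ_t)F_a+\sum_aV_a(Q_tF_a-F_aQ_t).$$

In the $a$th term of the first sum, only the partition interval containing $t$ contributes, so its norm is at most $2^{1-a}\eta$. The $V_a$ have orthogonal ranges, so the second sum has norm at most $6\eta$. Thus $\|P_tV-VQ_t\|\le8\eta$ for all $t$.

*Step 3: the complex structure.* Let $S$ be the shift $h\otimes\delta_a\mapsto h\otimes\delta_{a+1}$ on $\mathcal K$. Define isometries of $H$ by

$$Yh=V(h\otimes\delta_1),\qquad Z=\mathrm{Id}-VV^*+VSV^*.$$

Their ranges are orthogonal complements. Hence the isometries $U_1=Y$, $U_2=ZY$, $U_3=Z^2Y$ and $U_4=Z^3$ have orthogonal ranges that sum to $H$. Therefore

$$J=U_2U_1^*-U_1U_2^*+U_4U_3^*-U_3U_4^*$$

is a complex structure. Since $U_1\xi=e$ and $U_2\xi=f$, we have $Je=f$. By Step 2, the commutators of $Y$ and $Z$ with $P_t$ are $O(\eta)$, uniformly in $t$. The same then holds for $J$, and Arveson's formula finishes the proof. ∎

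We now prove Lemma 5. Existence of $\varepsilon$-models follows from Lemma 7 with $e=f=0$.

**Equality in (6).** On each epoch and in each block, choose $\tilde w_i$ with zero integral, orthogonal to $z_i$ and $g$, such that $\|g+\tilde w_i\|=\beta\|z_i\|$. The linear constraints have finite codimension, and integration is a compact operator. So the primitive of $\tilde w_i$ can be made as small as we wish.

Let $\xi$ be the primitive of $B_1\tilde w$ on $W$. It vanishes at the ends of every epoch, and we arrange that $\|\xi\|_W\le\tau s$. On each epoch we can write $g+\tilde w_i=\beta f_i$, with $f_i\perp z_i$ and $\|f_i\|=\|z_i\|$.

**The model.** Fix a block $i$ and a finite $\tau$-net $\{\alpha_l+\mathbf i\beta_l\}$ in the upper half of $\mathbf H_i$. Sort the epochs into classes according to the net point nearest to their $\alpha+\mathbf i\beta$. For each class, close the time gaps between its epochs and apply Lemma 7 to $z_i$ and $f_i$. This gives a complex structure $J_l$.

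By h-convexity, $\bigoplus_l(\alpha_l\mathrm{Id}+\beta_lJ_l)$ has its SRG in $\mathbf H_i$. Take $\eta$ with $\eta\max_l\beta_l\le\min(\varepsilon,\tau)$, and replace each $J_l$ by its causal approximant. The direct sum is causal, because $P_t$ acts as a truncation on each class. Doing this in every block gives an $\varepsilon$-model $\Delta$ with

$$\|\Delta z-w-\tilde w\|_W\le\kappa\tau s\sqrt n+M's.$$

The constant $M'$ depends on $M$ and the sizes of the nets, but not on $n$ or $s$. For large $n$, the second term is absorbed in the first.

**The modified history.** Set

$$x^\sharp=x+\xi,\qquad z^\sharp=z+C_1\xi,\qquad w^\sharp=\Delta z^\sharp,$$

$$d_1^\sharp=d_1-A\xi+B_1(w+\tilde w-w^\sharp),\qquad d_2^\sharp=d_2-C_2\xi.$$

These signals satisfy (1) with the original $u$ and $y$, so $u=K(y)$ still holds. The estimates above give the first bound in (7).

On each original epoch, (5) and (6) give $s\le\kappa\|(x,u)\|_I+\sqrt m\,\tau s$. For small $\tau$, summing over the epochs and using $\|\xi\|_W\le\tau s$ gives the second bound. ∎

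### E. Proof of Proposition 2

Let $1/3<\sin\alpha<1/2$, and suppose that a linear $K$ stabilises $\mathcal U(\mathbf A)$. Take $\Delta=\mathrm{Id}$, $x(0)=0$ and $d=(B_1v,0)$. The map $v\mapsto(x,u)$ is bounded, linear and causal. Write $u=Tv$.

Let $S_t$ be the delay by $t$. Let $\bar T$ be a weak operator cluster point of $h^{-1}\int_0^hS_t^*TS_t\,dt$ as $h\to\infty$, and average the state map along with it. The limits are causal and time-invariant, so they are $\mathcal H_\infty$ transfer functions.

**Interpolation.** The averaged state solves $\dot x=Ax+B_1(v+\bar Tv)$ in $L_2$, which forces $\bar T(1)=-1$.

Next let $v\in L_{2e}$ have transform $(s-1)/((s-3)(s+1))$, so that $Gv\in L_2$. The disturbances $(B_1S_tv,0)$ and $(0,S_tGv)$ produce the same $u$. By (2), $\|TS_tv\|\le\Gamma\|Gv\|$ for all $t$. Averaging on bounded intervals gives $\bar Tv\in L_2$, which forces $\bar T(3)=0$.

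**Disc constraints.** For $c\in\{1,3/2\}$ and $r=c\sin\alpha$, we have $\mathbf D_r(c)\subseteq\mathbf A$ and $|1-c|<r$. The function

$$\Phi(v,u)=\|v+(1-c)u\|^2-r^2\|u\|^2$$

is therefore continuous and concave in $u$. Suppose that $\Phi(v,\bar Tv)<0$ for some $v\in L_2$. Since $\{u:\Phi(v,u)\ge0\}$ is closed and convex, $\Phi(S_tv,TS_tv)<0$ for arbitrarily large $t$.

Each such $t$ gives a square-integrable trajectory that starts at time $t$, with $d=0$, $z=u$, $w=u+S_tv$, and SRG points in $\mathbf D_r(c)$. The norms of these trajectories are bounded above and away from zero. Choose a sequence along which the norms converge and the starting times grow so fast that the overlaps are negligible.

By linearity, their sums give arbitrarily many consecutive $(\tau,s)$-epochs for $\mathbf D_r(c)$, for any $\tau>0$. Applying Lemma 5 to a slightly smaller disc contradicts (2), as in the last step of Sec. V.

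Hence $|1+(1-c)\bar T|\ge r|\bar T|$ almost everywhere on the imaginary axis. This confines $\bar T$ to a closed disc, so it also holds in the right half-plane. Both functions

$$T_c=\frac{c\,\bar T}{1+(1-c)\bar T},\qquad c\in\{1,3/2\},$$

are thus analytic, are bounded by $1/\sin\alpha$, and satisfy $T_c(1)=-1$ and $T_c(3)=0$.

Suppose that linear controllers existed for a sequence $\alpha\to\pi/6$. By Montel's theorem and the uniqueness in Example 1, both functions would converge locally uniformly to $T_*$. The identity $T_{3/2}(1-T_1/2)=\tfrac32T_1$ would give $T_*(1+T_*)=0$ identically, which is false. ∎
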